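# How Many Bits Does the Cloud Need? Budgeted Online Multi-LLM Selection with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the architecture of Dai et al. (2024), a local server observes the rewards and costs of $K$ large language models (LLMs), and a scheduling cloud selects up to $N$ of them per round under a long-term budget. Their algorithm sends $K$ real numbers in each of $T$ rounds. We ask how far this can be reduced when every selected LLM is called and the cloud sees only the messages. We require $\tilde O(\sqrt{KT})$ cumulative violation and the same regret against the best feasible randomized policy.

Suppose that the budget has a constant margin, $2\le N\le\operatorname{polylog}T$, and $N\log T\le K\le T^{0.99}$. For the sum reward, $\Theta(\log\log\log T)$ bits per LLM over the whole horizon are necessary and sufficient. For the all-in reward the answer is $\log K$, and for the any-win reward it is $\min\{N\log(K/N),\log T\}$, both up to a factor $O(\log\log T)$. When $K=T^{\Omega(1)}$, both nonlinear rewards need $\Theta(\log T)$ bits per LLM, already for $N=2$. This doubly exponential gap comes from the budget: without one, $O(\log\log\log T)$ bits per LLM suffice for all three rewards.

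## 1 Introduction

A service that combines several LLMs has to learn which combinations are worth their price. Dai et al. [1] model this as a combinatorial bandit with a long-term budget and three rewards: Any Win (AWC), Sum Up (SUC) and All In (AIC). Their algorithm *C2MAB-V* treats the three in one framework. When all selected LLMs are observed, their bounds on approximate regret and cumulative violation are $\tilde O(\sqrt{NKT})$.

The learner in [1] is split in two. Feedback stays on a local server, while the LLMs are selected by a cloud, which receives a vector in $[0,1]^K$ every round. An experiment in [1] suggests that less frequent messages do little harm, but no bound says how much communication is needed.

Naming a near-optimal policy takes only $O(N\log K+\log T)$ bits, since it suffices to mix two actions. However, the cloud must also be told how to explore cheaply. We show that this can take far more bits, and that the amount separates the three rewards. Our contributions are the following.

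**Lower Bounds for Nonlinear Rewards.** Let $N\ge2$ and $4N\le K\le T$. Regret against the best feasible randomized policy and cumulative violation can both be at most $B\ge\sqrt T$ only if $\Omega(K\min\{\log(KT^2/B^3),A\})-O(K)$ bits are sent. Here $A=\log K$ for AIC and $A=N\log(K/N)$ for AWC (Theorem 3).

**A Tight Triple-Logarithmic Bound for SUC.** In the parameter range of the abstract, $\Theta(K\log\log\log T)$ bits are necessary and sufficient for $\tilde O(\sqrt{KT})$ regret and violation, although all costs are unknown (Theorems 2 and 4).

**Protocols for AWC and AIC.** In the same range, our protocols match the lower bounds within a factor $O(\log\log T)$, and within a constant when $K=T^{\Omega(1)}$ (Theorems 1 and 2). We bound communication only and make no claim about running time.

## 2 Related Work and Motivation

### 2.1 Related Work

**Bandits with Limited Communication.** Hanna et al. [2] and Mitra et al. [3] obtain near-optimal regret with few bits in every round, and Lau et al. [4] allow one bit per batch. Two works are closer to ours. Salgia and Zhao [5] determine the total communication of distributed linear bandits, which is of order $d\log T$ in dimension $d$. There, naming a near-optimal action already takes that many bits. Huang et al. [6] show that near-minimax regret with $W$ bits of memory takes about $K/W$ batches, a bottleneck of about $K$ bits. To our knowledge, neither the tight order $K\log\log\log T$ nor a separation between reward models was known.

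**Budgeted and Batched Bandits.** We borrow several tools. Theorem 1 combines constrained optimism [7, 1] with successive refinement of estimates [3, 5]. The phase lengths in Algorithm 1 and the gap scales in Theorem 4 come from batched bandits [8, 9]. Exploring each arm through the plausible policy that uses it most is due to [10, 11]. We also use the shifting technique [12] and the counting of configurations by sign patterns [13]. The new ingredients are the hard instances for AWC and AIC, the coarse exploration with one final correction, and the structure in Lemma 4.

### 2.2 Motivation

**Errors Can Be Repaired under SUC.** Total reward and cost depend only on how often each LLM is used. The cloud can therefore explore with very rough instructions and restore the balance at the end.

**Errors Are Permanent under AIC.** Let $N=2$, and let an LLM with mean $\mu$ cost $\mu^2/2$. The reward of a pair minus its cost is $-(\mu-\mu')^2/2$. Every matched pair converts budget into reward at the best rate, so every LLM must be explored. Every mismatched pair wastes budget that no later action recovers. Hence the cloud must be told which LLMs belong together.

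## 3 Problem Formulation

Logarithms are to base 2 unless written $\ln$. Throughout, $4N\le K\le T$ and $T\ge16$.

**Combinatorial LLM Instance.** In round $t$ the cloud selects an action $S_t\subseteq\{1,\dots,K\}$. Its size is exactly $N$ under SUC and AIC, and at most $N$ under AWC. The rewards and costs $(X_{t,k},y_{t,k})_k\in[0,1]^{2K}$ are i.i.d. over rounds, with unknown means $\mu_k$ and $c_k$. Every LLM in $S_t$ is called, and the local server observes its reward and cost.

**Versatile Reward Models.** The cost of $S$ is $c(S)=\sum_{k\in S}c_k$. Its reward $r(S)$ is
$$1-\prod_{k\in S}(1-\mu_k)\ \ \text{(AWC)},\qquad \sum_{k\in S}\mu_k\ \ \text{(SUC)},\qquad \prod_{k\in S}\mu_k\ \ \text{(AIC)}.$$
Each reward lies in $[0,N]$ and is nondecreasing and 1-Lipschitz in each $\mu_k$. A *policy* $\pi$ is a distribution over actions. We write $r(\pi)$ and $c(\pi)$ for its mean reward and cost, and $z_k(\pi)$ for the probability that it selects $k$.

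**Regret and Violation.** The budget $\rho$ is known, and some action has $c(S)\le\rho$. The instance has *margin* $\zeta\in(0,1]$ if some action has $c(S)\le\rho-\zeta$. Let $\mathrm{OPT}=\max\{r(\pi):c(\pi)\le\rho\}$, attained by $\pi^*$, and put
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-r(S_t)\big),\qquad V(T)=\Big[\frac1T\sum_{t=1}^T\sum_{k\in S_t}y_{t,k}-\rho\Big]^+ .$$
The *loss* is $\max\{R(T),\,T\,\mathbb EV(T)\}$. This benchmark is stronger than that of [1], which uses a single action and, for AWC, a factor $1-1/e$.

**Local-Cloud Protocol.** Both sides know $K,N,T,\rho,\zeta$ and share a random seed. Before each round the cloud may request any number of bits, one at a time. The local server answers using everything it has seen. The cloud's requests and actions depend only on the seed and the bits received, so neither token counts nor message timing are free side channels. A *$C$-bit protocol* never uses more than $C$ bits. Our lower bounds use this limit only through the following fact:
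$$\text{given the seed, at most }2^C\text{ action sequences are possible.}\tag{1}$$

## 4 Algorithm Design

Assume margin $\zeta$. Put $\Lambda=1+N/\zeta$ and
$$F(\pi)=r(\pi)-\Lambda[c(\pi)-\rho]^+,\qquad G(\pi)=\mathrm{OPT}-F(\pi).$$
The parameters are
$$m=\lceil\log\log T\rceil,\quad \iota=\ln(4KT^2),\quad D=4N2^{6m},\quad b=\sqrt{T/(9\iota mDK)},$$
$$\epsilon_h=8N(1+\Lambda)\,b^{-1+2^{-h}},\qquad n_h=9\iota\,(\epsilon_0/\epsilon_h)^2,\qquad \ell_h=DKn_h .$$
If $b<1$, the cloud plays arbitrarily, and the loss bound of Theorem 2 is trivial. We assume $b\ge1$, so that $\sum_{h=1}^m\ell_h\le T$.

> **Algorithm 1: Coarse Exploration with Final Correction**
>
> 1. For each phase $h=1,\dots,m$:
>    - The local server sends rounded sample sizes and the actions to explore with.
>    - The cloud plays the resulting schedule.
>    - The local server estimates all means from this phase.
> 2. The local server sends two actions and a split of the remaining rounds, which the cloud plays.

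### 4.1 Procedures by Local Server

**Plausible Usage.** Let $\hat F_h$ be $F$ evaluated at the empirical means of phase $h$. Means without samples, including all means for $h=0$, are set to 1. Reward estimates below $1/T$ are raised to $1/T$. At the start of phase $h$, define
$$\hat\Pi_h=\{\pi:\hat F_{h-1}(\pi)\ge\max\hat F_{h-1}-\tfrac54\epsilon_{h-1}\},\qquad \hat p_k=\max_{\pi\in\hat\Pi_h}z_k(\pi).$$
The set $\hat\Pi_h$ is a simplex cut by two half-spaces. So $\hat p_k$ is attained by a policy $\pi^k$ supported on at most three actions. Under AIC we choose it as in Lemma 5.

The function $\hat F_{h-1}$ is concave and varies by at most $\epsilon_0$. Mixing its maximizer with an action containing $k$ therefore gives $\hat p_k\ge\epsilon_{h-1}/\epsilon_0\ge1/b$.

**Rounded Sample Sizes.** Let $x_k=\log(1/\hat p_k)\in[0,2^m]$. Consider the thresholds
$$\theta_{s,i}=3(s+m2^i),\qquad 1\le s\le m,\quad 0\le i\le m .$$
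These are distinct multiples of 3, so each $x_k$ is within distance 1 of at most one of them. Choose a shift $s$ such that at most $K/m$ of the $x_k$ are within distance 1 of some $\theta_{s,i}$. Call these LLMs *borderline*.

The server sends $s$ and the *levels* $i_k=\min\{i:\theta_{s,i}\ge x_k\}$. Since $\theta_{s,0}\le6m$ and $\theta_{s,i}\le2\theta_{s,i-1}$, we have $x_k\le\theta_{s,i_k}\le2x_k+6m$. Thus the sample size $u_k=\lfloor n_h2^{6m-\theta_{s,i_k}}\rfloor$ satisfies
$$\lfloor n_h\hat p_k^2\rfloor\le u_k\le2^{6m}n_h\hat p_k.\tag{2}$$

**Exploration Actions.** Under AWC and AIC, the server sends for each $k$ an action $S^k\ni k$ with $\pi^k(S^k)\ge\hat p_k/3$.

Under SUC, rewards and costs depend only on the marginals, which range over $P=\{z\in[0,1]^K:\sum_kz_k=N\}$. Maximizing estimated reward at a fixed estimated cost shows that $\hat F_{h-1}$ has a maximizer $\hat z\in P$ with at most two fractional coordinates. Put
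$$\bar z=\tfrac12\hat z+\tfrac1{2K}\textstyle\sum_kz(\pi^k).$$
The server sends only the set $S^0$ of the $N$ largest coordinates of $\bar z$, and the index $j\in S^0$ of the smallest of these.

**Final Correction.** Suppose that exploration took $t$ rounds and has empirical action distribution $\pi^{\rm ex}$. The server chooses a policy $\sigma$ that maximizes $\hat F_m\big(\frac tT\pi^{\rm ex}+(1-\frac tT)\sigma\big)$. Fixing the estimated cost shows that two actions suffice. The server sends them, together with their numbers of rounds rounded to integers.

### 4.2 Procedures by Scheduling Cloud

**Schedules.** Under AWC and AIC, the cloud plays $S^k$ for $u_k$ rounds, for each $k$. Under SUC, it plays $S^0$ for $\lfloor2^{6m}n_h\rfloor$ rounds, and $(S^0\setminus\{j\})\cup\{k\}$ for $u_k$ rounds for each $k\notin S^0$. In all cases LLM $k$ is used at least $u_k$ times, and the phase lasts $t_h\le\ell_h/(4N)$ rounds.

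**Decoding.** The $m+1$ messages are compressed jointly, as follows.

**Lemma 1.** *Let $\mathcal T$ be a finite set of sequences of $m+1$ messages, known to both sides. Any sequence in $\mathcal T$ can be sent one message at a time with at most $\log|\mathcal T|+m+1$ bits.*

*Proof.* Among the members of $\mathcal T$ that extend the messages sent so far, let $q$ be the fraction that continue with a given message. By Kraft's inequality there is a prefix code with lengths $\lceil\log(1/q)\rceil$. Along any sequence, the fractions multiply to $1/|\mathcal T|$. ∎

We let $\mathcal T$ contain the sequences that arise, on any instance with margin $\zeta$, when all estimates satisfy (5) in Appendix B.2. If the intended message would leave $\mathcal T$, the server completes the sequence arbitrarily within $\mathcal T$.

## 5 Performance Analysis

The proofs are in Appendix B. All implicit constants in the four theorems are absolute.

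**Theorem 1 (General Upper Bound).** *For each reward model there is a $4K\log T$-bit protocol with loss $O(\sqrt{NKT\log T})$ on every instance. No margin is needed.*

**Theorem 2 (Model-Specific Upper Bounds).** *On instances with margin $\zeta$, Algorithm 1 has loss $O(\zeta^{-1}N^{5/2}\sqrt{KT}\log^4T)$. It uses $O(\log T)$ bits plus*

- *$O(K\log\log\log T)$ bits under SUC, provided $N\le K/\lceil\log\log T\rceil$;*
- *$O(K\log K\cdot\log\log T)$ bits under AIC;*
- *$O(KN\log(K/N)\cdot\log\log T)$ bits under AWC.*

**Remark 1.** Without a budget, the SUC bound holds for all three rewards. The set $S^*$ of the $N$ largest means is then optimal for each reward. Exchanging one LLM at a time gives $r(S^*)-r(S)\le\sum_{k\in S^*}\mu_k-\sum_{k\in S}\mu_k$ whenever $|S|=N$. So it suffices to run the SUC protocol with zero costs and $\rho=\zeta=1$.

**Theorem 3 (Lower Bounds for AWC and AIC).** *There are constants $\kappa,\kappa'>0$ with the following property. Let $N\ge2$ and $B\ge\sqrt T$. If a $C$-bit protocol has loss at most $B$ on all instances with margin $1/8$, then*
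$$C\ge\kappa K\min\Big\{\log\frac{KT^2}{B^3},\,A\Big\}-\kappa'K,$$
*where $A=\log K$ under AIC and $A=N\log(K/N)$ under AWC.*

**Remark 2.** The bound vanishes at $B=K^{1/3}T^{2/3}$, which is the right place for fixed $N$. Explore-then-commit attains this loss up to logarithms, and it sends only its final two-action mixture.

**Theorem 4 (Lower Bound for SUC).** *Let $M\ge1$ be an integer. If a $C$-bit protocol for SUC has regret at most $2^{-17}K(T/K)^{1/(2-2^{1-M})}$ on all instances with zero costs and $\rho=1$, then*
$$C\ge\tfrac14K\log M-K-1 .$$

**Remark 3.** The proofs for AWC and SUC also apply to exact regret against the best single feasible action. The proof for AIC needs the randomized benchmark. We claim no lower bound for $(1-1/e)$-approximate regret.

## 6 Evaluation of the Bounds

**Corollary 1.** *Fix $\zeta\le1/8$, $a\ge1$ and $a'\ge3a+5$. Let $2\le N\le\log^aT$ and $N\log T\le K\le T^{0.99}$. For large $T$, the least number of bits per LLM that guarantees loss $\sqrt{KT}\log^{a'}T$ on all instances with margin $\zeta$ obeys these bounds.*

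| Reward | Lower bound | Upper bound |
|---|---|---|
| SUC | $\Omega(\log\log\log T)$ | $O(\log\log\log T)$ |
| AIC | $\Omega(\log K)$ | $O(\min\{\log K\log\log T,\ \log T\})$ |
| AWC | $\Omega(\min\{N\log\frac KN,\ \log T\})$ | $O(\min\{N\log\frac KN\log\log T,\ \log T\})$ |

*Proof.* The upper bounds follow from Theorems 1 and 2, since $K\ge\log T$. In Theorem 3, $\log(KT^2/B^3)=\Omega(\log T)$. In Theorem 4, take $M=\lfloor\frac12\log\log T\rfloor$. The permitted regret is then $\sqrt{KT}\,2^{\Omega(\sqrt{\log T})}$, which exceeds the target loss. ∎

For $K=T^{\Omega(1)}$, all three rows are tight. The three rewards can also be separated from one another at once. For $N=\lceil\log T\rceil$ and $K=N^2$, SUC needs $\Theta(\log\log\log T)$ bits per LLM and AWC needs $\Theta(\log T)$, while AIC lies between orders $\log\log T$ and $(\log\log T)^2$.

## 7 Conclusion

The $KT$ real numbers sent by *C2MAB-V* can be replaced by $O(K\log T)$ bits when all selected LLMs are observed. In the range of Corollary 1 with $K=T^{\Omega(1)}$, this is optimal for AWC and AIC, whereas SUC needs only $\Theta(K\log\log\log T)$ bits. The factor $\log\log T$ for smaller $K$ remains open. So do SUC without a margin, partial feedback, and the case in which the cloud observes the costs.

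## Appendix A: Constraint and Reward Analysis

### A.1 Properties Shared by All Rewards

Assume margin $\zeta$. For $\epsilon>0$, define $p_k(\epsilon)=\max\{z_k(\pi):G(\pi)\le\epsilon\}>0$.

**Lemma 2.** *The function $G$ is convex, and $G(\pi^*)=0$. For every policy $\pi$ and every $\epsilon>0$:*

1. $G(\pi)\ge\max\{\mathrm{OPT}-r(\pi),\ [c(\pi)-\rho]^+\}$;
2. $p_k(2\epsilon)\le2p_k(\epsilon)$;
3. $\sum_kz_k(\pi)/p_k(\epsilon)\le3N\max\{1,G(\pi)/\epsilon\}$.

*Proof.* Convexity, $G(\pi^*)=0$ and $G\ge\mathrm{OPT}-r$ are immediate. Let $x=[c(\pi)-\rho]^+$. Mix $\pi$ with an action of cost at most $\rho-\zeta$, giving that action weight $x/(x+\zeta)$. The mixture is feasible and loses at most $Nx/\zeta$ in reward. Hence $r(\pi)\le\mathrm{OPT}+Nx/\zeta$, and so $G(\pi)\ge x$.

Item 2 follows by averaging with $\pi^*$.

For item 3, the set $\{G\le\epsilon\}$ is a simplex cut by two half-spaces. Each vertex uses at most three actions, and hence at most $3N$ LLMs. The sum is therefore at most $3N$ at every vertex, and by linearity on the whole set. If $G(\pi)>\epsilon$, apply this to $\alpha\pi+(1-\alpha)\pi^*$ with $\alpha=\epsilon/G(\pi)$. ∎

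**Lemma 3 (Completion).** *For each phase $h$ there are policies $\sigma_h$ and $\bar\pi_h\in\hat\Pi_h$ with the following property. The schedule of the phase, together with $\sigma_h$ at weight $\ell_h-t_h$, has total mean reward $\ell_hr(\bar\pi_h)$ and total mean cost $\ell_hc(\bar\pi_h)$.*

*Proof.* Under AWC and AIC, take $\bar\pi_h=\frac1K\sum_k\pi^k$. By (2), the measure $(\ell_h/K)\pi^k$ puts mass at least $u_k$ on $S^k$. So $\ell_h\bar\pi_h$ minus the schedule is a nonnegative measure. Let $\sigma_h$ be its normalization.

Under SUC, let $\bar\pi_h$ have marginals $\bar z$. It lies in $\hat\Pi_h$ by convexity. Let $v_k$ be the number of scheduled rounds that use $k$. It suffices to show
$$v_k\le\ell_h\bar z_k,\qquad t_h-v_k\le\ell_h(1-\bar z_k),\tag{3}$$
since then $(\ell_h\bar z-v)/(\ell_h-t_h)\in P$ gives the marginals of $\sigma_h$.

Consider the first inequality. The vector $\hat z$ has $N$ coordinates that are at least $1/2$. So for $k\in S^0$ we have $\bar z_k\ge1/4$, while $v_k\le t_h\le\ell_h/4$. For $k\notin S^0$, (2) and $\bar z_k\ge\hat p_k/(2K)$ give $v_k=u_k\le\ell_h\bar z_k/(2N)$.

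The second inequality is trivial on $S^0\setminus\{j\}$. For $k\notin S^0$ it follows from $\bar z_k\le N/(N+1)$ and $t_h\le\ell_h/(4N)$. Finally,
$$t_h-v_j=\sum_{k\notin S^0}u_k\le\frac{\ell_h}{2N}\sum_{k\notin S^0}\bar z_k=\frac{\ell_h}{2N}\sum_{k\in S^0}(1-\bar z_k)\le\ell_h(1-\bar z_j).\qquad∎$$

### A.2 Properties of SUC and AIC

Under SUC, two real numbers per LLM determine its usage at every accuracy, up to a factor 2.

**Lemma 4.** *Fix a SUC instance with margin $\zeta$. There are numbers $g_k$, possibly empty intervals $I(\epsilon,p)$, and a set $E$ of at most $N+1$ LLMs such that, for all $k\notin E$, $\epsilon>0$ and $p\in(0,1]$,*
$$p_k(\epsilon)\ge p\ \Longrightarrow\ \big[\,pg_k\le\epsilon\text{ and }c_k\in I(\epsilon,p)\,\big]\ \Longrightarrow\ p_k(\epsilon)\ge p/2 .$$

We call the bracketed condition the *test* $(\epsilon,p)$.

*Proof.* Let $z^*$ be an optimal vertex of $\max\{\mu\cdot z:z\in P,\ c\cdot z\le\rho\}$. It has at most two fractional coordinates, so its support $E$ has size at most $N+1$. Let $\lambda\ge0$ and $\nu$ be optimal multipliers of the budget and cardinality constraints. Evaluating the Lagrangian at an action of cost at most $\rho-\zeta$ gives $\lambda\zeta\le\mathrm{OPT}$, so $\lambda<\Lambda$.

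Put $g_k=\nu+\lambda c_k-\mu_k$ and $\phi(x)=\Lambda[x]^+-\lambda x\ge0$. Define the convex function
$$\Phi(z,y)=\sum_ig_i(z_i-z_i^*)+\phi(c\cdot z+y-\rho).$$
By complementary slackness, $\Phi(z,y)\ge0$ for $z\in[0,1]^K$, and $\Phi(z,0)=G(z)$ for $z\in P$. With $e_k$ the $k$-th unit vector, we also have
$$\Phi(z+pe_k,0)=\Phi(z,pc_k)+pg_k.\tag{4}$$
Let $I(\epsilon,p)$ be the set of reals $u$ such that $\Phi(z,pu)\le\epsilon$ for some $z\in[0,1]^K$ with $\sum_iz_i=N-p$. It is a projection of a convex set, and hence an interval.

Fix $k\notin E$, so that $z_k^*=0$ and $g_k\ge0$. If $p_k(\epsilon)\ge p$, mixing with $z^*$ gives $z'\in P$ with $z'_k=p$ and $G(z')\le\epsilon$. Apply (4) to $z=z'-pe_k$. Both terms on the right are nonnegative, so the test is passed.

Conversely, suppose that the test is passed with witness $z$. Then $z''=(z+pe_k+z^*)/2$ lies in $P$ and has $z''_k\ge p/2$. By (4) and convexity, $G(z'')\le\epsilon$. ∎

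**Lemma 5.** *Under AIC, the policies $\pi^k$ can be chosen so that $(S^1,\dots,S^K)$ always belongs to a fixed set of at most $(25K^2)^{4K}$ tuples.*

*Proof.* Let $\hat\mu,\hat c,\hat r$ denote the current estimates. For $(\alpha,\beta)\in\mathbb R^2$, take $k$ together with the $N-1$ other LLMs that have the largest values of $\alpha\ln\hat\mu_i+\beta\hat c_i$, breaking ties by index. Let $\mathcal E_k$ be the family of actions obtained in this way.

Consider the points $(\ln\hat r(S),\hat c(S))$ for $S\ni k$. Every linear function attains its maximum over these points in $\mathcal E_k$. So each point is a convex combination of points from $\mathcal E_k$. Replacing $S$ by that mixture preserves $z_k$ and $\hat c$, and by Jensen's inequality it does not decrease $\hat r$. We may therefore take $\pi^k$ to be a vertex of the face of $\hat\Pi_h$ on which every action containing $k$ lies in $\mathcal E_k$.

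Each $S^k$ now arises from some $(\alpha_k,\beta_k)$. The tuple is determined by the signs of
$$\alpha_k(\ln\hat\mu_i-\ln\hat\mu_{i'})+\beta_k(\hat c_i-\hat c_{i'}).$$
These are $K^3$ polynomials of degree at most 2 in the $4K$ variables $\alpha_k,\beta_k,\ln\hat\mu_k,\hat c_k$. The sign-pattern bound in Appendix B.6 finishes the proof. ∎

## Appendix B: Proof Appendix

Let $T_k$ be the number of rounds that use LLM $k$, and let $\pi_t$ be the law of $S_t$ given the past. The realized costs minus $c(\pi_t)$ are martingale differences bounded by $N$. Hence
$$T\,\mathbb EV(T)\le\mathbb E\Big[\sum_tc(\pi_t)-\rho T\Big]^++N\sqrt T,$$
and in the upper bounds it suffices to control mean costs.

### B.1 Proof of Theorem 1

Put $\delta_i=\sqrt\iota\,2^{-i}$. The cloud stores an approximation of each of the $2K$ means, initially 0 with radius $2\delta_0$.

When an LLM has been used $4^i$ times, for $i\ge1$, the cloud requests an update of its two means. For each mean, the server sends the integer $q\in[-5,5]$ for which the stored value plus $q\delta_i$ is closest to the empirical mean. The cloud adds $q\delta_i$ and sets the radius to $2\delta_i$. Each integer takes 4 bits, so the total is at most $4K\log T$.

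By Hoeffding's inequality, with probability at least $1-1/T$ each of these empirical means is within $\delta_i$ of the truth. On this event all radii are valid, by induction on $i$. Indeed, the old stored value is within $2\delta_{i-1}+\delta_i=5\delta_i$ of the empirical mean, so the new one is within $\frac32\delta_i$ of the truth. After $n$ uses, the radius is at most $4\sqrt{\iota/\max\{1,n\}}$.

In each round the cloud takes upper confidence bounds for rewards and lower ones for costs, clipped to $[0,1]$. It samples from an optimal feasible policy for these values, or plays arbitrarily if there is none. When the radii are valid, $\pi^*$ is feasible for these values. Then both $\mathrm{OPT}-r(\pi_t)$ and $c(\pi_t)-\rho$ are at most twice the expected sum of the radii in $S_t$.

Summed over all rounds, this is at most $24\sqrt\iota\,\mathbb E\sum_k\sqrt{T_k}\le24\sqrt{\iota NKT}$. The failure event adds at most $N$. ∎

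### B.2 Proof of Theorem 2

The sample sizes of a phase are fixed before it starts. By (2), Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the estimates of every phase $h$ satisfy
$$|\hat\mu_k-\mu_k|,\ |\hat c_k-c_k|\le\sqrt{\iota/n_h}\,/\,\hat p_k\qquad\text{for all }k.\tag{5}$$
If $n_h\hat p_k^2<1$, the right side exceeds 1 and no sample is needed. It always exceeds $1/T$, so raising estimates to $1/T$ is harmless. The failure event adds at most $N$ to the loss. From now on we assume (5).

**Step 1: Control the estimates.** We claim that for all $h$ and $\pi$,
$$|\hat F_h(\pi)-F(\pi)|\le\tfrac18\max\{\epsilon_h,G(\pi)\}.\tag{6}$$
For $h=0$, the error is at most $N(1+\Lambda)=\epsilon_0/8$.

Assume (6) for $h-1$ and write $\epsilon=\epsilon_{h-1}$. Then $|\max\hat F_{h-1}-\mathrm{OPT}|\le\epsilon/8$. A policy with $G\le\epsilon$ has $\hat F_{h-1}\ge\mathrm{OPT}-\frac98\epsilon$, so it lies in $\hat\Pi_h$. A policy in $\hat\Pi_h$ with $G>\epsilon$ satisfies $\frac78G\le\frac{11}8\epsilon$. Together with Lemma 2(2), this gives
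$$\{G\le\epsilon\}\subseteq\hat\Pi_h\subseteq\{G\le2\epsilon\},\qquad p_k(\epsilon)\le\hat p_k\le2p_k(\epsilon).\tag{7}$$
By (5) and Lemma 2(3),
$$|\hat F_h(\pi)-F(\pi)|\le(1+\Lambda)\sqrt{\frac\iota{n_h}}\sum_k\frac{z_k(\pi)}{p_k(\epsilon)}\le\frac{\epsilon_h}8\max\Big\{1,\frac{G(\pi)}{\epsilon}\Big\}.$$
Since $\epsilon_h\le\epsilon$, this proves (6).

**Step 2: Bound the loss.** One candidate for the final correction uses each $\sigma_h$ of Lemma 3 with weight $\ell_h-t_h$, and $\pi^*$ with weight $T-\sum_h\ell_h$. Let $\pi'$ be the resulting action distribution over all $T$ rounds. We have $\ell_h\epsilon_{h-1}=\epsilon_0T/(mb)$. By Lemma 3, convexity and (7),
$$G(\pi')\le\frac1T\sum_h2\ell_h\epsilon_{h-1}=\frac{2\epsilon_0}b=:\eta .$$
Also $\epsilon_m\le\eta$, because $b\le2^{2^m}$.

Let $\pi''$ be the overall distribution that the server chooses. By (6),
$$\hat F_m(\pi'')\ge\hat F_m(\pi')\ge\mathrm{OPT}-\tfrac98\eta .$$
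If $G(\pi'')>\eta$, then (6) also gives $\hat F_m(\pi'')\le\mathrm{OPT}-\frac78G(\pi'')$. In either case $G(\pi'')\le2\eta$.

Rounding the final split changes the total reward and cost by at most $N$. By Lemma 2(1), regret and excess mean cost are at most
$$2\eta T+N=12\epsilon_0\sqrt{\iota mDKT}+N .$$
The loss bound follows from $\epsilon_0=O(N^2/\zeta)$ and $D=O(N\log^6T)$.

**Step 3: Count the messages under AWC and AIC.** By Lemma 1 it suffices to bound $\log|\mathcal T|$. Under every reward, the shifts and the final message contribute $O(K+\log T)$. The levels contribute $mK\log(m+1)=O(mK\log K+m^3)$, and $m^3=O(\log T)$.

Under AIC, the actions contribute $O(mK\log K)$ by Lemma 5. Under AWC, they contribute at most $mKN\log(eK/N)$, which also absorbs $mK\log K$.

**Step 4: Count the messages under SUC.** Fix a phase $h$ with shift $s$, and an LLM $k\notin E$ that is not borderline. Consider the test $(\epsilon_{h-1},p)$ with $p=2^{-\theta_{s,i}}$. By (7) and Lemma 4:

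- if $x_k<\theta_{s,i}-1$, then $p_k(\epsilon_{h-1})>p$, and $k$ passes;
- if $x_k>\theta_{s,i}+1$, then $p_k(\epsilon_{h-1})<p/2$, and $k$ fails.

So $i_k$ is the first index whose test $k$ passes. For every LLM, call this index its *ideal level* in phase $h$, taking 0 if it passes no test. In each phase, at most $K/m+N+1\le3K/m$ levels differ from the ideal ones.

A run involves $J=m(m+1)$ tests. Their outcomes for LLM $k$ are determined by the position of $g_k$ among $J$ thresholds and the position of $c_k$ among at most $2J$ endpoints. Hence at most $(J+1)(4J+1)=O(m^4)$ different sequences of ideal levels occur among the $K$ LLMs.

All the levels in a run can therefore be specified by:

1. a list of the ideal sequences, using $O(m^6)=O(\log T)$ bits;
2. an index into this list for each LLM, using $O(K\log m)$ bits;
3. the exceptional LLMs and their levels, using $O((K/m)\log m)$ bits per phase.

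Since $N\le K/m$, the pair $(S^0,j)$ also takes $O((K/m)\log m)$ bits per phase. Thus $\log|\mathcal T|=O(K\log m+\log T)$. This description serves only to count $\mathcal T$, and neither side needs to know the tests. ∎

### B.3 Forced Exploration

All hard instances have independent Bernoulli rewards and deterministic costs. Each comes with a $\lambda\in\{0,1\}$ such that
$$d(S):=\mathrm{OPT}-r(S)+\lambda(c(S)-\rho)\ge0\quad\text{for every action }S.$$
Loss at most $B$ implies $\mathbb E\sum_td(S_t)\le(1+\lambda)B$. The next lemma is a standard change of measure, adapted to the budget.

**Lemma 6.** *Raise $\mu_k$ by $\delta$ to a value in $[1/8,7/8]$, and mark the new instance by a prime. Suppose that $\mathrm{OPT}'\ge\mathrm{OPT}+\gamma$, and that $r'(S)-\lambda(c(S)-\rho)\le\mathrm{OPT}+\gamma'$ for all $S$, where $\gamma'>0$. If the loss on the new instance is at most $B$, then on the original instance, for every real $n>0$,*
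$$\Pr(T_k>n)\ge\frac\gamma{\gamma'}-\frac{2B}{\gamma'T}-\frac nT-3\delta\sqrt n .$$

*Proof.* The quantity $\mathrm{OPT}'-r'(S)+\lambda(c(S)-\rho)$ is at least $\gamma$ if $k\notin S$, and at least $\gamma-\gamma'$ otherwise. Hence
$$2B\ge\gamma T-\gamma'\mathbb E'T_k\ge\gamma T-\gamma'\big(n+T\Pr{}'(T_k>n)\big).$$
Draw the successive rewards of each LLM in advance. The event $\{T_k>n\}$ is determined by the seed, the rewards of the other LLMs, and the first $\lfloor n\rfloor$ rewards of $k$. The divergence between the two laws of these variables is at most $64n\delta^2/7$. By Pinsker's inequality, the two probabilities differ by at most $3\delta\sqrt n$. ∎

### B.4 Proof of Theorem 3

Put $q=\lfloor K/(2N)\rfloor\ge2$. Let $Q_0=q^{N-1}$ under AWC and $Q_0=\lfloor K/4\rfloor$ under AIC, so that $\log Q_0=\Omega(A)$. Set
$$Q=\min\big\{Q_0,\ \lfloor2^{-25}\sqrt{KT^2/B^3}\rfloor\big\}.$$
If $Q=0$, the theorem is trivial for $\kappa'\ge50\kappa$. Otherwise, $K\le T$ implies $\delta:=128B/T\le1/8$.

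Each construction has a fixed set of $K'\ge K/4$ *targets*, which carry independent uniform labels $L_k\in\{0,\dots,Q-1\}$. The budget and all other LLMs are fixed, and $\lambda=1$. We will define when an action *matches* one of its targets, and verify three properties.

- **(a)** For every labeling and every target, Lemma 6 applies with $\gamma=\delta/8$ and $\gamma'=\delta$.
- **(b)** Every action $S$ contains at most $2100Q^2d(S)$ targets that it does not match.
- **(c)** Fix a set $H$ of targets and a set $S^{(k)}$ for each $k\in H$. The probability that $S^{(k)}$ matches $k$ for all $k\in H$ is at most $Q^{-|H|/2}$.

**Step 1: The AWC instances.** An LLM of *weight* $w$ has mean $1-e^{-w}$ and cost $w/e$. Let $\rho=1/e$. The empty action gives margin $1/e$.

For each $0\le i\le N-2$ and each digit $0\le a<q$ with $aq^i<Q$, create a *helper* of weight
$$\frac1{4(N-1)}+\frac{aq^i}{8Q}.$$
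There are at most $K/2$ helpers. Every other LLM is a target, of weight $\frac34-\frac{L_k}{8Q}\in(\frac58,\frac34]$. The base-$q$ digits of $L_k$ select $N-1$ helpers that, together with $k$, have total weight exactly 1.

Let $w(S)$ be the total weight of $S$, and let $f(x)=e^{-x}-1+x\ge0$. Then
$$(1-1/e)-r(S)+c(S)-\rho=f(w(S)-1)/e .$$
Actions of weight 1 are feasible. So $\mathrm{OPT}=1-1/e$ and $d(S)=f(w(S)-1)/e$.

Raising $\mu_k$ by $\delta$ improves the weight-1 action of $k$ by at least $e^{-3/8}\delta$, and improves no action by more than $\delta$. This gives (a).

Say that $S$ matches $k$ if $k$ is its only target and $|w(S)-1|<1/(16Q)$. For a fixed $S$, at most one value of $L_k$ satisfies this, and the other labels play no role. This gives (c).

For (b), note that $f$ is convex, $f(0)=0$, and $f(x)\ge x^2/3$ on $[-1,1]$. If $S$ has exactly one target and does not match it, then $d(S)\ge1/(768eQ^2)\ge1/(2100Q^2)$. If $S$ has $s\ge2$ targets, then $w(S)-1\ge s/8$, so
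$$d(S)\ge\frac s2\cdot\frac{f(1/4)}e\ge\frac s{96e}.$$

**Step 2: The AIC instances.** There are $N-2$ *fillers*, with mean 1 and cost 0. Every other LLM has cost $\mu_k^2/2$. These other LLMs are:

- a pair with mean $1/4$ and a pair with mean $1/2$;
- $Q$ helpers, with means $\frac12+\frac{i+1}{4Q}$ for $0\le i<Q$;
- $K'=K-N-2-Q\ge K/4$ targets, with means $\frac12+\frac{L_k+1}{4Q}$.

Let $\rho=1/4$. The first pair, together with the fillers, costs $1/16$ and gives margin $3/16$.

An action with exactly two non-fillers $k,k'$ has $c(S)-r(S)=(\mu_k-\mu_{k'})^2/2$. An action with $s\ge3$ non-fillers has $c(S)-r(S)\ge(s-2)/32\ge s/96$, because the costs of any two of them already sum to at least $r(S)$. The second pair has reward and cost $1/4$. So $\mathrm{OPT}=1/4$ and $d(S)=c(S)-r(S)$.

For (a), play $k$ with the helper of the same mean with probability $1/4$. Otherwise mix the two fixed pairs so that their average cost is $(1-\mu_k^2)/3\in[\frac1{16},\frac14]$. All these actions include the fillers. This policy has cost and reward $1/4$. Raising $\mu_k$ by $\delta$ improves it by at least $\delta/8$, and improves no action by more than $\delta$.

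Say that $S$ matches $k$ if its non-fillers are $k$ and exactly one *partner*, of the same mean. Distinct means of non-fillers differ by at least $1/(4Q)$. The two formulas for $d(S)$ then give (b).

For (c), we may assume that each $S^{(k)}$ has exactly two non-fillers, one of which is $k$. Join $k$ to the other by an edge. All means in a connected component must agree. For a component with $v$ targets, this has probability at most $Q^{-v}$ if the component contains a non-target. Otherwise $v\ge2$, and the probability is $Q^{1-v}\le Q^{-v/2}$. Different components are independent, which gives (c).

**Step 3: Many targets are matched.** Let $n=(192\delta)^{-2}$. Since $B\ge\sqrt T$, we have $n\le T/64$. By (a) and Lemma 6, every target satisfies $\Pr(T_k>n)\ge\frac18-\frac3{64}$.

Let $Y_k$ count the rounds whose action contains $k$ but does not match it. By (b) and the choice of $Q$,
$$\sum_k\frac{\mathbb EY_k}n\le\frac{4200Q^2B}n=4200\cdot24576^2\,\frac{Q^2B^3}{T^2}\le\frac K{256}\le\frac{K'}{64}.$$

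Using auxiliary independent uniform variables, choose for each target a uniformly random round among those that use it. Let $S^{(k)}$ be the action of that round, or the empty set if there is none. Then $S^{(k)}$ matches $k$ with probability at least $\Pr(T_k>n)-\mathbb EY_k/n$.

The expected number of matched targets is therefore at least $K'/16$. Hence at least $K'/32$ targets are matched with probability at least $1/32$.

**Step 4: Count.** Condition on the seed and the auxiliary variables, which are independent of the labels. By (1), the tuple $(S^{(k)})_k$ lies in a list of at most $2^C$ tuples that does not depend on the labels. Take a union bound over this list and over the set of matched targets. By (c),
$$\tfrac1{32}\le2^C\,2^{K'}\,Q^{-K'/64}.$$
Thus $C\ge\frac K{256}\log Q-K-5$, and the theorem follows from the definition of $Q$. ∎

### B.5 Proof of Theorem 4

**Step 1: The instances.** Put $\beta=(T/K)^{1/(2-2^{1-M})}\ge1$ and $B=2^{-17}K\beta$. For $1\le i\le M+1$, let
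$$\Delta_i=\tfrac14\beta^{-1+2^{1-i}},\qquad a_i=(96\Delta_i)^{-2}.$$
Take $N-1$ LLMs with mean 1 and one with mean $1/2$. The other $K'=K-N\ge K/2$ LLMs are targets. Their means are $\frac12-\Delta_{L_k}$, where the labels $L_k$ are independent and uniform on $\{1,\dots,M\}$. Here $\lambda=0$.

**Step 2: Usage reveals the labels.** Each use of target $k$ contributes at least $\Delta_{L_k}$ to the regret, and $\Delta_ia_{i+1}=\beta/2304$. By Markov's inequality,
$$\sum_k\Pr(T_k>a_{L_k+1})\le2304B/\beta\le K'/16 .$$
For a target with label $i$, apply Lemma 6 with $\delta=2\Delta_i$, $\gamma=\gamma'=\Delta_i$ and $n=a_i$. The three error terms are at most $2^{-14}$, $1/576$ and $1/16$. Hence $\Pr(T_k\le a_{L_k})\le3/16$.

Guess label $i$ when $a_i<T_k\le a_{i+1}$, and guess arbitrarily otherwise. The expected number of errors is at most $K'/4$. So at least $K'/2$ guesses are correct with probability at least $1/2$.

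**Step 3: Count.** Given the seed, (1) allows at most $2^C$ vectors of guesses. A union bound gives $\frac12\le2^C2^{K'}M^{-K'/2}$, which proves the theorem. ∎

### B.6 Technical Inequalities

**Hoeffding's inequality.** The average of $n$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $\sqrt{\iota/(2n)}$ with probability at most $2e^{-\iota}$.

**Divergence bounds.** Pinsker's inequality states that total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Also, $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

**Sign patterns** [14, Theorem 6.2.1]. If $n\ge v\ge2$, then $n$ real polynomials of degree at most $d$ in $v$ variables realize at most $(50dn/v)^v$ sign patterns in $\{-,0,+\}^n$.
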